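# The Recursion Depth of Datalog Rewritings of Regular Path Queries using Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a view **V** and a query Q be given by Regular Path Queries whose languages do not contain the empty word. When **V** determines Q in a monotone way, Q is known to have a Datalog rewriting using **V**. We ask how many iterations the best such rewriting needs to produce its answers on view images with n nodes.

We show that this number is always Θ(log^d n), for an integer d computable from **V** and Q, and that every d ≥ 0 occurs. In particular there is always a rewriting in NC, where only polynomial time was known. A rewriting in linear Datalog exists exactly when d ≤ 1. Hence linear Datalog does not always suffice, and one can decide when it does.

## 1. Introduction

A Regular Path Query (RPQ) returns the pairs of nodes of an edge-labeled graph that are joined by a path with label in a given regular language. Suppose that a database D can be seen only through a finite set **V** of such queries, and that we want the answers to another RPQ Q. If Q(D) is a monotone function of the view image **V**(D), then **V** is said to determine Q in a monotone way. Francis, Segoufin and Sirangelo [FSS15] proved that in this case a Datalog program computes Q(D) from **V**(D).

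This leaves a wide gap between querying the database and querying the view. On the database, repeated squaring evaluates an RPQ in O(log n) iterations. On the view, the proof of [FSS15] walks along a path one node at a time, and gives only a polynomial bound. As Datalog can express PTime-complete problems, it is conceivable that a view makes a query inherently sequential.

We therefore ask: *how deep a recursion can a view force on a query?* We count the iterations after which a rewriting has produced all its answers on view images with n nodes, and we minimize over all Datalog rewritings.

Assume that **V** determines Q in a monotone way and that none of their languages contains the empty word. Our main result, Theorem 5.1, is that the optimum is Θ(log^d n) for a computable integer d. We call d the *degree* of Q over **V**. No polynomial growth is possible, and neither are intermediate rates such as log n · log log n. Furthermore:

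- There is a rewriting with data complexity in AC^d, and hence in NC.
- A union of conjunctive queries rewrites Q iff d = 0, and a linear Datalog program does iff d ≤ 1. Both properties are therefore decidable.
- Every d ≥ 0 is the degree of some query over some view. It is asked in [FSS15] whether linear Datalog with binary internal predicates expresses all monotone rewritings. The answer is no, even with unrestricted arity.
- For d ≥ 1, the least depth of a monotone fan-in-two circuit computing Q from the view is Θ(log^{d+1} n). Thus the degree is not an artifact of Datalog.

**Related work.** The closest work is [FSS15], whose approach we follow in reducing to view images of simple paths. It relies on the template of Calvanese, De Giacomo, Lenzerini and Vardi [CGLV00] and on the canonical programs of Feder and Vardi [FV98], as we do. For RPQs, monotone determinacy and the existence of an RPQ rewriting are decidable [CGLV02a, CGLV02b], while plain determinacy is not [GMO18]. Datalog rewritability has since been studied for other recursive languages and under rules [BKOR20, BKMO24]. We know of no earlier improvement of the polynomial time bound for RPQs.

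The parallel evaluation of Datalog goes back to Ullman and Van Gelder [UVG88]. Fan, Koutris and Roy [FKR25] show that an RPQ evaluated directly on the database has monotone circuit depth Θ(log n) or Θ(log² n). Berkholz [Ber14] relates the propagation depth of local consistency to rounds in pebble games, and shows that it can be polynomial on arbitrary structures.

We use Simon's factorization forests [Sim90]. We also borrow the idea of closing a semigroup under a stabilization operation, which comes from work on limitedness and cost functions [Leu91, Sim94, Col13]. There it separates bounded from unbounded behavior. Here we build semigroups in which it separates consecutive powers of the logarithm. Binary search on partially revealed words is also used, for a different problem, in [ALP26]. The circuit bound follows from our game lower bound by the method of Karchmer and Wigderson [KW90] and Raz and McKenzie [RM99].

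## 2. Preliminaries

**Queries and views.** A *database* is a finite directed graph with edge labels in an alphabet σ. An RPQ Q has a regular language L(Q), and Q(D) is the set of pairs joined by a path with label in L(Q). A *view* **V** is a finite set of RPQs, whose names form a schema τ. The *view image* **V**(D) is the τ-structure made of the facts V(x,y) with (x,y) ∈ V(D) and of the nodes occurring in them.

We say that **V** determines Q *in a monotone way* if **V**(D) ⊆ **V**(D′) implies Q(D) ⊆ Q(D′). A *rewriting* is a query R with R(**V**(D)) = Q(D) for all D.

Throughout, **the languages of queries and views do not contain the empty word**. Some such convention is needed: the views ε|a and aaa\* determine a⁺ in a monotone way, but no rewriting is preserved under homomorphisms.

We use [FSS15, Lemma 4.1]: for a fixed **V**, every view image with n nodes is the image of a database with O(n²) nodes.

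**Datalog.** Programs have no constants, negation or inequalities. A program is *linear* if each rule body has at most one internal atom. An *iteration* applies all rules in parallel. For a Datalog rewriting Π, let depth_Π(n) be the least s ≥ 1 such that, on every view image with at most n nodes, all answers of Π are derived within s iterations. Auxiliary relations need not have stabilized by then.

In the programs we construct, a head variable may be absent from the body, and then ranges over all nodes. On view images this is shorthand for finitely many rules with additional atoms V(x,z) or V(z,x). It affects neither depth nor linearity.

**The template.** We recall the construction of [CGLV00]. Fix an automaton for L(Q) with transition function δ. Let B be the database whose nodes are the sets of states, with an a-edge from X to Y when δ(X,a) ⊆ Y. A node is a *source* if it contains the initial states, and a *target* if it contains no final state. No pair of a source and a target belongs to Q(B).

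The template T is **V**(B), with all nodes of B retained. A homomorphism into T is *admissible* for (u,v) if it maps u to a source and v to a target.

**Lemma 2.1.**

(a) *If u, v are nodes of **V**(D) and (u,v) ∉ Q(D), then **V**(D) has a homomorphism into T admissible for (u,v).*

(b) *If a τ-structure E has such a homomorphism, there is a database D with |E| + |T| nodes such that **V**(D) contains all facts of E and (u,v) ∉ Q(D).*

*Proof.* (a) Map x to the set of states reached on paths from u to x. This is a homomorphism from D to B, and hence from **V**(D) to T.

(b) Let h be the homomorphism. Add to the nodes of E a copy of the nodes of B, and extend h to them in the obvious way. Put an a-edge from x to y whenever B has one from h(x) to h(y). Then the nonempty paths from x to y have exactly the labels of the nonempty paths from h(x) to h(y). ∎

Since Datalog is monotone, (b) implies that a Datalog rewriting never returns (u,v) on a structure that has a homomorphism admissible for (u,v).

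**Simple paths.** Let ▷ be a new letter, A = σ ∪ {▷} and 𝓛 = ▷L(Q). For w ∈ 𝓛, let E_w be the τ-structure on the positions of w in which V(i,j) holds iff i < j and w[i+1..j] ∈ L(V). This is the view image of a simple path, with its isolated nodes retained. Its first and last positions are its *ends*.

Suppose that **V** determines Q in a monotone way. Then both ends occur in facts of E_w, since otherwise renaming an end would change the answers but not the view. Moreover, by Lemma 2.1(b), E_w has no homomorphism into T admissible for its ends.

**Semigroups.** We use three classical facts about a finite semigroup S.

- *Ramsey.* For every k, every sufficiently long sequence over S contains k consecutive nonempty intervals with the same idempotent product.
- *Simon* [Sim90]. Given a morphism from a free semigroup to S, every word has a factorization tree of height at most 9|S|. Its leaves are letters, and each inner node either has two children or has children that all have the same idempotent image.
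- *Stability.* If idempotents e, f satisfy ef = fe = f and generate the same two-sided ideal, then e = f.

## 3. Games and rewriting

A *board* is a structure E on a linearly ordered set of positions, whose first and last positions are its ends u and v. Let H be a finite nonempty structure with sources and targets. Except in Section 6, H is T.

A *coloring* is a partial map from positions to H. It is *refuted* if it maps a fact of E to a non-fact, or u to a non-source, or v to a non-target. Two colorings are *compatible* if they agree on their common domain.

In the *question game*, Player 1 repeatedly asks for the color of a position, and Player 2 answers. Player 1 wins when the answers form a refuted coloring.

### 3.1. From rewritings to strategies

**Lemma 3.1.** *Let Π be a Datalog rewriting with at most k variables per rule. For every w ∈ 𝓛, Player 1 wins on E_w with at most k · depth_Π(|w|) questions.*

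*Proof.* Take a derivation tree of the answer (u,v) with at most depth_Π(|w|) rule instances on each branch. Let Z_ρ be the set of positions used by the instance ρ.

We unfold the tree into a structure U. Take disjoint copies of the sets Z_ρ, each carrying the τ-facts in the body of ρ. Identify the copies of x at ρ and at a child ρ′ whenever x occurs in the head of ρ′. The tree is also a derivation in U, so U has no admissible homomorphism into T. Let U_ρ be the part of U coming from the subtree at ρ.

Player 1 first asks u and v. If he has not won, the root ρ has the following property: the colors of its head do not extend to a homomorphism from U_ρ to T.

At an instance ρ with this property, he asks all of Z_ρ. If he has not won, the answers preserve the τ-facts of ρ. Some child of ρ then has the property, for otherwise the extensions at the children could be glued together. So he wins at a leaf at the latest. ∎

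### 3.2. From plans to rewritings

For the converse we use strategies made of nested binary searches.

**Definition 3.2 (Plans).** A *plan* has a *rank*, a *size*, and a set of colorings called its *outcomes*. Plans are built as follows.

- *Skip* has rank 0, size 0, and the empty coloring as its only outcome.
- *Ask x* has rank 0, size 1, and outcomes {x ↦ c} for c ∈ H.
- A *sequence* consists of a plan α and a plan β_p for each outcome p of α. Its outcomes are the p ∪ q where q is an outcome of β_p compatible with p. Its rank is the maximum of the ranks. Its size is size(α) + max_p size(β_p).
- A *search* consists of plans α_1, …, α_N on disjoint nonempty intervals of positions, each of their outcomes being declared *low* or *high*. Its outcomes are the high outcomes of α_1, the low outcomes of α_N, and the unions of a low outcome of some α_i with a high outcome of α_{i+1}. Its rank is 1 + max_i rank(α_i). Its size is 3 · max_i size(α_i).

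A plan is *winning* if all its outcomes are refuted.

The canonical program Π_k(H) has an internal symbol I_R of arity i+2 for each R ⊆ H^i with 0 ≤ i ≤ k. Its rules use the variables u, v and at most k others, and all their internal atoms have the form I_R(u,v,z̄). Read such an atom as "z̄ ∈ R". A rule belongs to the program if it is true in H under every assignment that sends u to a source and v to a target. The goal is the binary symbol I_∅. The linear rules of Π_k(H) form the program Λ_k(H).

If h is admissible for (u,v), then by induction every derived fact I_R(u,v,z̄) satisfies h(z̄) ∈ R. So these programs are *sound*: they do not return (u,v) when such an h exists.

For a set Z of positions and R ⊆ H^Z, write [Z,R] for the corresponding internal fact. The definition of the rules gives:

> (∗) Let Z ∪ Z_1 ∪ … ∪ Z_i have at most k positions. Suppose that every non-refuted coloring of this whole set whose restrictions to Z_1, …, Z_i lie in R_1, …, R_i has its restriction to Z in R. Then one rule of Π_k(H) infers [Z,R] from [Z_1,R_1], …, [Z_i,R_i] and facts of the board.

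**Lemma 3.3.** *Suppose that a board with ℓ positions has a winning plan of rank at most j and size at most K.*

(a) *Π_{K+1}(H) returns its ends within 1 + K(2 + ⌈log ℓ⌉)^j iterations.*

(b) *If j ≤ 1, then Λ_{f(K)}(H) returns its ends, where f(K) = K|H|^K.*

*Proof.* (a) Let Player 1 forget answers at will, Player 2 being free to change a forgotten answer. By induction on the plan, he can reach an outcome with at most K(2 + ⌈log ℓ⌉)^j questions, remembering at most K answers at a time.

In a sequence he keeps p while running β_p, and reuses the colors of p. In a search he runs α_1, and stops if the outcome is high. He then runs α_N, and stops if the outcome is low. From then on he holds a low outcome and a high outcome to its right. He runs the plan halfway between them and discards the old outcome of the same kind, until the two are adjacent.

For a coloring p, consider the fact [dom p, H^{dom p} ∖ {p}]. By (∗), it is derived in one iteration if p is refuted. Also by (∗), if Player 1 restricts p to p′ and asks x, the fact for p follows in one iteration from the facts for the colorings p′ ∪ {x ↦ c}. The fact for the empty coloring is the goal, and (a) follows.

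(b) Let R − p be the set of members of R that do not extend p. Call p *k-removable* if, for all Z ⊇ dom p and R ⊆ H^Z, the program Λ_{|Z|+k}(H) derives [Z, R − p] from [Z,R]. Refuted colorings are 0-removable. We prove by induction on a plan of rank at most 1 and size K:

> If p ∪ q is k-removable for every outcome q compatible with p, then p is (k + f(K))-removable.

Skip is trivial. For *ask x*, add x to Z, remove each p ∪ q, and project back onto Z. For a sequence, apply the induction hypothesis to the second plans and then to the first, using f(K_1) + f(K_2) ≤ f(K_1 + K_2).

In a search, each α_i has rank 0 and size at most K/3. So it mentions a set Z_i of at most f(K/3) positions, and every coloring of all of Z_i extends one of its outcomes. Let R_i be the set of colorings of Z ∪ Z_i that restrict to a member of R and that, if they extend p, also extend a low outcome of α_i.

From [Z,R] we derive [Z ∪ Z_1, R_1] by adding Z_1 and removing p ∪ q for the high outcomes q of α_1. To pass from i to i+1, add Z_{i+1}, remove p ∪ q ∪ q′ for low q of α_i and high q′ of α_{i+1}, and project onto Z ∪ Z_{i+1}. Finally, remove p ∪ q for the low outcomes q of α_N and project onto Z. This gives [Z, R − p] and completes the induction.

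For a winning plan, the empty coloring is thus f(K)-removable. The fact [∅, H^∅] has a rule with empty body, and the goal follows from it. ∎

**Proposition 3.4.** *Let **V** determine Q in a monotone way. Suppose that all E_w with w ∈ 𝓛 have winning plans of rank at most j and size at most K. Then Π_{K+1}(T) is a rewriting of depth O(log^j n). If j ≤ 1, then Λ_{f(K)}(T) is also a rewriting.*

*Proof.* By soundness and Lemma 2.1(a), the programs return only correct answers.

Conversely, write a view image E with n nodes as **V**(D), with |D| = O(n²). Every answer (u,v) is witnessed in D by a path of length O(n²). Let w ∈ 𝓛 be the word of this path. The path induces a homomorphism from E_w to E that maps the ends to u and v, isolated positions being sent anywhere. Homomorphisms preserve derivations, so Lemma 3.3 applies. ∎

## 4. Polylogarithmic rewriting

We now show that the hypothesis of Proposition 3.4 holds for some j. The first step is that searches can connect the two sides of a long sequence, provided that jumps between equal labels are allowed.

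Let α_1, …, α_N be plans on successive disjoint intervals, and let each of their outcomes carry a label. A *chain* consists of indices 1 = i_1 < … < i_s and one outcome of each corresponding plan, such that any two successive members have adjacent indices or equal labels. It is *complete* if i_s = N.

**Lemma 4.1.** *Suppose that the α_i have rank at most j and size at most K, and that there are at most a labels. Then some plan of rank at most j+1 and size at most (3a+2)K has the property that each of its outcomes contains a complete chain with at most 2a+2 members.*

*Proof.* The case N = 1 is trivial. Otherwise, run α_1 and α_N. We maintain an index i < N, a chain ending at i, and a set Θ of labels, each of which is the last label of a chain already obtained that ends at or before i. Initially i = 1 and Θ contains the label obtained at 1.

If i = N−1, append the outcome of α_N and stop. Otherwise, search α_{i+1}, …, α_{N−1}, declaring an outcome low when its label is in Θ. Any low outcome can be appended to an earlier chain ending with the same label.

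If the search returns a low outcome at N−1, we can therefore complete a chain. Otherwise it returns a high outcome at some i′, where either i′ = i+1 or it also returns a low outcome at i′−1. In both cases we get a chain ending at i′ with a new label. Add this label to Θ and set i = i′. There are at most a searches. ∎

**Profiles.** Fix a morphism η from A\* to a finite monoid that recognizes 𝓛, {ε}, {▷} and every L(V). The *profile* μ(w,p) of a coloring p of the positions of w ∈ A⁺ is the tuple (η(w), Pre, Suf, Mid), where, with i and j ranging over dom p,

- Pre is the set of pairs (η(w[1..i]), p(i));
- Suf is the set of pairs (p(i), η(w[i+1..|w|]));
- Mid is the set of triples (p(i), η(w[i+1..j]), p(j)) with i < j.

All tuples of this shape form a finite semigroup P. The product of (m, Pre, Suf, Mid) and (m′, Pre′, Suf′, Mid′) is

(mm′, Pre ∪ m·Pre′, Suf·m′ ∪ Suf′, Mid ∪ Mid′ ∪ {(c, xy, c′) : (c,x) ∈ Suf, (y,c′) ∈ Pre′}).

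The profile of a concatenation is the product of the profiles. Write φ ≤ φ′ if the first components are equal and the three sets of φ are included in those of φ′. This order is compatible with the product, and extending a coloring can only increase its profile. A profile is *blank* if its three sets are empty.

A profile is *refuted* if one of the following holds:

- Pre contains (η(▷), c) for a non-source c;
- Suf contains (c, η(ε)) for a non-target c;
- for some V, Mid contains (c,m,c′) with m ∈ η(L(V)) and V(c,c′) false in T.

Refuted profiles are closed upwards. For w ∈ 𝓛, a coloring of E_w is refuted iff its profile is.

**Proposition 4.2.** *If **V** determines Q in a monotone way, there are j and K such that every E_w with w ∈ 𝓛 has a winning plan of rank at most j and size at most K.*

*Proof.* Let Φ(w) be the set of profiles of the total colorings of w. Then Φ is a morphism into the semigroup of subsets of P. By induction on a Simon tree for Φ, we build a plan on w each of whose outcomes has a profile above some member of Φ(w). Its rank and size will be bounded in terms of the height. This suffices, because for w ∈ 𝓛 all total colorings are refuted.

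At a leaf, ask the position. At a binary node, run the two plans in sequence.

Now let w = w_1⋯w_N, where all Φ(w_i) equal the same idempotent Ψ. All members of Ψ have the same first component, which is idempotent. Let b be the blank profile with this component. The product formula gives

φ b φ ≥ φ for every φ ∈ Ψ.

Label each outcome of the plan for w_i with a member of Ψ below its profile, and apply Lemma 4.1. The profile of a resulting outcome is above the product of the labels of its chain, with b inserted at each jump between non-adjacent indices. Each such b stands between equal labels, so the inequality above eliminates it. What remains is a product of members of Ψ, which lies in Ψ = Φ(w). ∎

## 5. The degree of a query

We can now state our main result.

**Theorem 5.1.** *Let **V** and Q be RPQs without the empty word such that **V** determines Q in a monotone way. One can compute an integer d ≥ 0 such that some Datalog rewriting of Q using **V** has depth O(log^d n), and every such rewriting has depth Ω(log^d n).*

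**Corollary 5.2.** *Under the same assumptions, Q has a rewriting in uniform AC^d. It has a rewriting as a union of conjunctive queries iff d = 0, and a linear Datalog rewriting iff d ≤ 1.*

Monotone determinacy is decidable [CGLV02a] and is necessary for rewritings in these two languages. So the existence of such rewritings is decidable for all RPQ views and queries without the empty word.

Both statements rest on a gap between consecutive ranks.

**Proposition 5.3.** *For every r ≥ 1, exactly one of the following holds, and one can decide which.*

(i) *There is K such that every E_w with w ∈ 𝓛 has a winning plan of rank at most r−1 and size at most K.*

(ii) *There is c such that, for every t ≥ 1, Player 2 can answer t^r questions without losing on some E_w with w ∈ 𝓛 and |w| ≤ 2^{ct}.*

**Main idea and sketch of the proof.** We describe the game on a word by a finite tree of profiles, called a scenario. A node at level j is a profile within which Player 2 can stay for t^j questions. Its children are the options she keeps in case the play lasts longer.

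Scenarios multiply as words concatenate. A long repetition of a word gives Player 2 something more: she can use one option on the left and another on the right, and hide the transition from a binary search. We record this by an operation F ↦ F^♯.

We then show two things. Every scenario generated in this way is achieved by Player 2 on words of length 2^{O(t)}. Conversely, on any word, plans of bounded size confine her to some generated scenario.

### 5.1. Scenarios

Fix r. Let S_r = P × {∅}, and for j < r let S_j = P × 2^{S_{j+1}}. An element s = (φ, 𝒞) of S_j is a *scenario of level j*, with profile φ and set of *children* 𝒞. Each S_j is a finite semigroup under (φ,𝒞)(φ′,𝒞′) = (φφ′, 𝒞𝒞′), where sets are multiplied elementwise.

We read a scenario once for each player. Both definitions are by downward induction on the level.

**Definition 5.4.** Let p be a coloring of w and let s = (φ,𝒞) ∈ S_j.

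- p *K-forces* s if μ(w,p) ≥ φ and, when j < r, there is a plan on w of rank at most j and size at most K such that p ∪ q K-forces some child of s for every outcome q compatible with p.
- Given t ≥ 1, p *meets* s if μ(w,p) ≤ φ and p guarantees every child of s. It *guarantees* s if Player 2 can answer t^j further questions (none if j = 0) so that p and every coloring reached meet s.

A word forces, meets or guarantees s if its empty coloring does.

The following properties hold by downward induction on the level.

- Forcing is preserved when p is extended or K is increased.
- If p K-forces s and p′ K′-forces s′, their concatenation (K+K′)-forces ss′. Indeed, the two plans can be run in sequence.
- If p and p′ meet, or guarantee, s and s′, then their concatenation meets, or guarantees, ss′. Indeed, Player 2 can play independently on the two parts.

A coloring that guarantees s also guarantees all descendants of s. If a word K-forces F ∈ S_0 and 1 ≤ j ≤ r, then a plan of rank at most j−1 and size at most jK leads to colorings that K-force level-j descendants of F. We call this *advancing to level j*.

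**Letters.** For φ ∈ P, let ⟨φ⟩_r = (φ,∅) and ⟨φ⟩_j = (φ, {⟨φ⟩_{j+1}}). For a ∈ A, let F_a ∈ S_0 have the blank profile of a, and one child ⟨φ⟩_1 for each profile φ of a total coloring of a. The word a 1-forces F_a, and guarantees it for every t.

**Stabilization.** Let F ∈ S_0 be idempotent with blank profile b. Let Y_0 = {F}, and let Y_{j+1} be the set of children of members of Y_j. From FF = F we get Y_jY_j = Y_j for every j.

Define G_j ∈ S_j by G_r = (b,∅) and G_j = (b, X_{j+1}). Here X_{j+1} is the subsemigroup of S_{j+1} generated by Y_{j+1} together with all products

e G_{j+1} e′, where e and e′ are idempotent children of one and the same member of Y_j.

We set F^♯ = G_0.

Every generator of X_1 lies in Y_1X_1 and in X_1Y_1. Hence Y_1X_1 = X_1Y_1 = X_1X_1 = X_1, that is,

FF^♯ = F^♯F = F^♯F^♯ = F^♯.  (1)

Let 𝓕 be the least subset of S_0 that contains the F_a and is closed under products and under ♯ on idempotents. It is finite and computable, and its members have blank profiles.

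### 5.2. Strategies for Player 2

**Lemma 5.5.** *For every F ∈ 𝓕 there is c such that, for every t ≥ 1, some word of length at most 2^{ct} guarantees F.*

*Proof.* This is clear for letters and is preserved by products. So let F be idempotent and let w guarantee F. We prove by downward induction on j that there is a constant c_j, independent of t and w, such that w^N meets G_j whenever N ≥ 2^{c_j t}. The case j = 0 gives the lemma for F^♯.

The case j = r is trivial. For j < r we must show that w^N guarantees every member of X_{j+1}. Each member is a product of at most |S_{j+1}| generators. By cutting w^N into nearly equal parts, it is enough to treat one generator. Members of Y_{j+1} are guaranteed because w^N guarantees F^N = F.

Consider a generator e G_{j+1} e′, where e and e′ are idempotent children of y ∈ Y_j. Call the copies of w *blocks*. In each block, Player 2 starts with her strategy for y. A block becomes *heavy* when it receives a question beyond the budget of that strategy. During t^{j+1} questions, at most t blocks become heavy.

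She maintains an interval J of non-heavy blocks, initially all but the first and the last. When a block of J becomes heavy, she replaces J by the larger of the two remaining parts. In a block that has just become heavy, she switches, before answering, to a strategy for e if the block is left of J, and for e′ if it is right of J. She can do so because the current coloring of the block meets y. The new strategy lasts for the rest of the play.

At all times |J| + 1 ≥ (N−1)/2^t. Therefore J contains a run of at least

(N−1) / (2^t (t^{j+1} + 1)) − 1

blocks in which nothing has been asked. If N ≥ 2^{ct} for a large enough constant c, this number is at least 2^{c_{j+1} t}, and so the run meets G_{j+1}.

Every block left of the run meets e. For a heavy block this holds by her strategy. Any other block meets y, and so guarantees e. Likewise, every block right of the run meets e′. As e and e′ are idempotent, the whole coloring meets e G_{j+1} e′. ∎

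### 5.3. Plans for Player 1

**Lemma 5.6.** *For every K there is K′ with the following property. If F ∈ 𝓕 is idempotent and each of w_1, …, w_N K-forces F, where N ≥ 1, then w_1⋯w_N K′-forces F^♯.*

*Proof.* Call the w_i *blocks*. In this proof, all plan sizes and forcing constants are bounded independently of the blocks and of N. We prove by downward induction on j that every such concatenation forces G_j.

Its empty coloring has profile b, which settles j = r. For j < r we need a plan of rank at most j whose outcomes force members of X_{j+1}.

By Ramsey's theorem, choose k_1 such that any k_1 elements of S_{j+1} contain an interval with idempotent product. Then choose k_2 such that any k_2 or more elements of S_j contain k_1 consecutive intervals with the same idempotent product.

If N < k_2, advance every block to level j+1. The result forces a member of Y_{j+1}. Otherwise, divide the blocks into *segments* of between k_2 and 2k_2 consecutive blocks, and proceed in three steps.

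*Labeling a segment.* The plan for a segment advances each of its blocks to level j; it is skip if j = 0. In each outcome, every block forces a member of Y_j. By the choice of k_2, we can fix k_1 consecutive *groups* of blocks whose scenarios have the same idempotent product y ∈ Y_j. We label the outcome with y.

*Finding a chain.* If j ≥ 1, the plans for the segments have rank at most j−1. Lemma 4.1 then gives a complete chain with boundedly many members, by a plan of rank at most j. If j = 0, every label is F, and the first and last segments form a complete chain without any search.

*Refining the chain.* Advance every block in the segments of the chain from level j to level j+1, by the plans of Definition 5.4. These have rank at most j. In a segment labeled y, each of the k_1 groups now forces a child of y. By the choice of k_1, some consecutive groups have an idempotent product e. Since y is idempotent, e is also a child of y. Call the union of these groups the *anchor* of the segment.

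This completes the plan. Consider one of its outcomes. Whenever two successive segments of the chain are not adjacent, erase all colors strictly between their anchors. The erased factor is a nonempty concatenation of blocks, so it forces G_{j+1} by induction. The two segments have the same label, so their anchors force idempotent children of the same member of Y_j. Every block that is not erased belongs to a segment of the chain, and forces a member of Y_{j+1}.

The resulting coloring therefore forces a product of boundedly many factors, each in Y_{j+1} or equal to G_{j+1}, in which every G_{j+1} occurs in a generator e G_{j+1} e′. An anchor shared by two such generators can be counted twice, by idempotence. So the product lies in X_{j+1}. The outcome extends this coloring, and hence forces the same product. ∎

**Lemma 5.7.** *There is K such that every word of A⁺ K-forces some member of 𝓕.*

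*Proof.* We use the usual induction on ideals, as in [Sim94]. Let ι(F) be the size of the two-sided ideal generated by F in 𝓕. The value of ι on a product is at most its value on any factor. Call an idempotent F *unstable* if F^♯ ≠ F. By (1) and stability, an unstable F satisfies ι(F^♯) < ι(F).

We prove by induction on k that for every K there is K′ such that:

> If each w_i K-forces some F_i ∈ 𝓕 with ι(F_i) ≤ k, then w_1⋯w_N K′-forces a member of 𝓕.

The lemma follows by taking letters for the w_i and k = |𝓕|. The case k = 0 is vacuous.

Call an interval of F_1, …, F_N *clean* if none of its nonempty subintervals has an unstable idempotent as product. The word of a nonempty clean interval forces its product, with a constant depending only on K. To see this, follow a Simon tree of the interval, using the product property at binary nodes and Lemma 5.6 at the others. So we are done if the whole sequence is clean.

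Otherwise, repeatedly cut off the shortest prefix that is not clean, until a clean, possibly empty, remainder is left. Each piece has a suffix whose product is an unstable idempotent F, and the piece becomes clean when its last element is removed.

The word of this suffix thus forces F, and hence F^♯ by Lemma 5.6 with one block. The rest of the piece is clean. So the word of the piece forces a product having F^♯ as a factor, with a constant depending only on K. The same holds for the last piece with the remainder appended. All these products have ι < k, and the induction hypothesis applies to them. ∎

### 5.4. Existence of the degree

*Proof of Proposition 5.3.* On words of length 2^{ct}, case (i) lets Player 1 win with O(t^{r−1}) questions. So the two cases exclude each other.

Consider the F ∈ 𝓕 whose profile has its first component in η(𝓛). We can test whether one of them has a level-r descendant with a non-refuted profile.

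If one does, take the words given for it by Lemma 5.5. They belong to 𝓛 and guarantee that descendant. So Player 2 can stay below a non-refuted profile for t^r questions, which is (ii).

If none does, let w ∈ 𝓛. By Lemma 5.7, w K-forces one of the scenarios under consideration. Advancing to level r is a plan of rank at most r−1 and size at most rK. Each of its outcomes has a profile above a refuted one, which is (i). ∎

*Proof of Theorem 5.1.* By Proposition 4.2, case (i) holds for some r. Compute the least such r, and let d = r−1. Proposition 3.4 gives a rewriting of depth O(log^d n).

The lower bound is trivial for d = 0. For d ≥ 1, case (ii) holds with exponent d. Taking t = ⌊(log n)/c⌋, Lemma 3.1 shows that a rewriting with k variables per rule has depth at least t^d/k. ∎

*Proof of Corollary 5.2.* Stop the optimal program after O(log^d n) iterations. The resulting query is still a rewriting, and each iteration is first-order, so it lies in uniform AC^d.

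If d = 0, this query unfolds into a union of conjunctive queries. Conversely, such a union is a program of depth 1.

If d ≤ 1, Proposition 3.4 gives a linear rewriting. Conversely, a derivation of a linear program is a path in a graph whose vertices are the polynomially many internal facts. Datalog computes reachability in this graph in O(log n) iterations by repeated squaring [UVG88]. Hence a linear rewriting implies d ≤ 1. ∎

## 6. Every degree occurs

**Theorem 6.1.** *For every d ≥ 0 there are an RPQ view **V** and an RPQ Q, without the empty word, such that **V** determines Q in a monotone way and the degree is d.*

With Corollary 5.2, the case d = 2 answers the question of [FSS15].

**Corollary 6.2.** *Some RPQ view determines some RPQ in a monotone way although no linear Datalog program, of any arity, is a rewriting.*

For d = 0, take **V** = {Q}. Now let d ≥ 1. We first build a game that requires d nested searches, and then encode it with views.

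**Nested searches.** Let Σ have the letters ⟨_i, #_i, ⟩_i for 1 ≤ i ≤ d, and let Σ_{<i} consist of those with index less than i. Define

W_0 = {ε},  W_i = ⟨_i W_{i−1} (#_i W_{i−1})\* ⟩_i.

In a simple path with label in W_d, an *i-block* is a subpath corresponding to an occurrence of W_i in this expression. A 0-block is a single node. For i ≥ 1, an i-block consists of two extreme nodes and a sequence of disjoint (i−1)-blocks, its *sub-blocks*.

The set C of colors consists of the nonempty bit strings of length at most d. A missing bit is neither 0 nor 1. A *constraint* κ is a language L_κ ⊆ Σ⁺ with a relation R_κ ⊆ C². It requires that (c,c′) ∈ R_κ whenever a subpath with label in L_κ leads from a node colored c to a node colored c′. We use the following constraints, for 1 ≤ i ≤ d.

| L_κ | Condition on (c,c′) |
|---|---|
| Σ | none |
| ⟨_i Σ_{<i}\* | bit i of c′ is not 1 |
| Σ_{<i}\* ⟩_i | bit i of c is not 0 |
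| Σ_{<i}\* #_i Σ_{<i}\* | if bit i of c is 0 and bit i of c′ is 1, then c has length greater than i |

In an i-block, the last three lines concern, respectively, the nodes of the first sub-block, the nodes of the last sub-block, and the pairs of nodes in consecutive sub-blocks.

Let H be the structure on C with the relations R_κ, every color being both a source and a target. A path with label in W_d gives a board, whose facts are the pairs of nodes to which the constraints apply.

**Lemma 6.3.** *All these boards have winning plans of rank d and size 3^d. For every t ≥ 1, Player 2 can answer t^d − 1 questions without losing on one of them with 2^{O(t)} nodes.*

*Proof.* For an i-block we build a plan of rank i and size 3^i whose outcomes are refuted or contain a color of length greater than i. For i = d such a plan is winning.

For i = 0, ask the node. For i ≥ 1, search the plans of the sub-blocks, declaring an outcome low if it contains a color whose bit i is 0. A high outcome is then refuted or contains a color whose bit i is 1. The three kinds of outcomes of the search are covered by the last three lines of the table.

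For the second claim, let every i-block with i ≥ 1 have N = 2^{t+1} sub-blocks. We show by induction that, in an i-block, Player 2 can answer fewer than t^i questions while maintaining two properties.

(H1) The coloring is not refuted, and its colors have length at most i.

(H2) For every nonempty bit string γ of length at most d−i, the coloring extends to a non-refuted total coloring of the block in which one node has color 0^iγ and all other colors have length at most i.

For i = 0 no question is asked, and both properties hold.

Let i ≥ 1. She colors the two extreme nodes 0. In each sub-block she follows the inductive strategy until that sub-block receives its t^{i−1}-th question and becomes *heavy*. At most t−1 sub-blocks become heavy. She maintains an interval J as in the proof of Lemma 5.5, so that |J| + 1 ≥ (N−1)/2^{t−1} ≥ 3.

When a sub-block becomes heavy, she fixes a total coloring of it by (H2), with γ = 0 if it is left of J and γ = 1 otherwise. She answers according to this coloring from then on.

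Constraints of index less than i stay inside sub-blocks, and are respected. Within the sub-blocks, a color whose bit i is 0 occurs only left of J, and one whose bit i is 1 only right of J. As J is nonempty, (H1) holds.

For (H2), choose two consecutive sub-blocks of J. Complete the left one using the string 0γ and the right one using 1. Complete the other non-heavy sub-blocks using 0 on their left and 1 on their right. Bit i changes from 0 to 1 only at the chosen pair. The color there is 0^iγ, which is long enough for the last constraint. ∎

**From constraints to views.** We use letters that name the colors at the two ends of an edge, as in the 3-colorability reduction of [FSS15, Section 4]. Let Γ = Σ ∪ C². Let σ consist of Γ and of the letters in In = {in_c : c ∈ C} and Out = {out_c : c ∈ C}. Call a word *consistent* if, for some m ≥ 0, it has the form

in_{c_0} (c_0,c_1) (c_1,c_2) ⋯ (c_{m−1},c_m) out_{c_m}.

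Let L(Q) be the set of words of In · Γ\* · Out that are not consistent. The view consists of:

- V_in and V_out, with languages In and Out;
- V_κ for each constraint κ, with language L_κ ∪ R_κ, the pairs in R_κ being read as letters;
- V_0, with language L(Q) ∖ (In · W_d · Out).

*Proof of Theorem 6.1.* For the upper bound, let E = **V**(D). Say that x is *between* u and v if it is an inner node of a walk in E from u to v that consists of a V_in-edge, any number of V_κ-edges, and a V_out-edge. Datalog computes this ternary relation in O(log n) iterations. Let E_{u,v} have all nodes of E, and those V_κ-facts whose two nodes are between u and v.

Consider Π_k(H) for k = 3^d + 1, with every atom V_κ(x,y) restricted to nodes between u and v. Add a rule that returns (u,v) when V_0(u,v) holds. We claim that this program is a rewriting.

Suppose that (u,v) ∉ Q(D). Then V_0(u,v) fails. Let x be between u and v. In D, any path from u to x labeled in In · Γ\*, followed by any path from x to v labeled in Γ\* · Out, is consistent. So all these paths name the same color h(x) at x. A path witnessing a fact V_κ(x,y) of E_{u,v} is part of a consistent path. Its label is therefore not in L_κ, so it is the single letter (h(x),h(y)), which lies in R_κ. Thus E_{u,v} maps homomorphically into H, and by soundness the program does not return (u,v).

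Suppose that (u,v) ∈ Q(D), as witnessed by a path of length ℓ. Either V_0(u,v) holds, or the label of the path is in In · W_d · Out. In the latter case, the board of its middle part, with two isolated ends added, maps into E_{u,v} with the ends going to u and v. By Lemmas 6.3 and 3.3, the program returns (u,v) within O(log n + log^d ℓ) iterations.

The program is thus a rewriting, and so **V** determines Q in a monotone way. As in Proposition 3.4 we may take ℓ = O(n²). The degree is therefore at most d.

For the lower bound, let D_0 have the nodes C ∪ {u_0,v_0}. For all colors c, c′, it has an in_c-edge from u_0 to c, a (c,c′)-edge from c to c′, and an out_c-edge from c to v_0. All paths from u_0 to v_0 are consistent. So Lemma 2.1(a) gives a homomorphism g from **V**(D_0) to T that is admissible for (u_0,v_0).

Let w = ▷ in_c w′ out_c, where c is any color and w′ is the word of the second claim of Lemma 6.3. In E_w, the relation V_0 is empty, V_in and V_out hold only on the first and last edge, and the V_κ-facts are those of the board of w′. Player 2 answers g(u_0) and g(v_0) at the ends. Elsewhere she answers the image under g of her answer in Lemma 6.3. She survives t^d − 1 questions, and |w| = 2^{O(t)}. By Lemma 3.1, the degree is at least d. ∎

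## 7. Monotone circuits

Consider circuits with AND and OR gates of fan-in two and one input for each τ-fact over {1,…,n}. Such a circuit *computes Q from **V*** if, on every view image **V**(D) with nodes among {1,…,n}, it accepts exactly when (1,2) ∈ Q(D). No uniformity or size bound is required.

**Theorem 7.1.** *Under the assumptions of Theorem 5.1, if d ≥ 1, the least depth of such a circuit is Θ(log^{d+1} n).*

We use the lifting theorem for search problems [RM99, GPW15], in the following form (see [LMMPZ22]). There is a polynomially bounded m = m(ℓ) with this property. Let a total search problem on ℓ bits have decision tree depth q. Give Alice pointers a_1, …, a_ℓ ∈ {1,…,m}, and give Bob strings y_1, …, y_ℓ ∈ {0,1}^m. Then solving the problem on the bits y_i[a_i] requires Ω(q log ℓ) bits of deterministic communication.

*Proof.* Each Datalog iteration is computed by a monotone circuit of depth O(log n). This gives the upper bound.

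For the lower bound, take w from Proposition 5.3(ii) with exponent d. Fix the colors of its ends to be Player 2's answers when they are asked first. We have |T| = 2^β for some β. Encode every other color by β bits, and pad to ℓ = β2^{ct} bits.

Consider the problem of finding a fact of E_w that the coloring does not preserve. It is total. A decision tree for it wins the question game after four additional questions, two for the ends and two for the fact it outputs. So its decision tree depth is at least t^d − 4.

Take the nodes 1 and 2 for the ends, a node (x,ā) for every inner position x and every tuple ā of β pointers, and |T| spare nodes. There are 2^{O(t)} nodes, so they fit in {1,…,n} for some t = Θ(log n).

Alice's pointers select one node for each position. She forms the view image of the path with word w through these nodes, which the circuit accepts.

Bob's strings give a color to every node (x,ā). He forms the structure of all facts preserved by this coloring, including the ends. By Lemma 2.1(b), he extends it to a view image that the circuit rejects.

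As in [KW90], they descend through the circuit, exchanging one bit per level, to a fact present in Alice's image and absent from Bob's. This fact corresponds to a fact of E_w that is not preserved by the colors selected by Alice's pointers. By the lifting theorem, the depth is Ω(t^d log ℓ) = Ω(log^{d+1} n). ∎

## 8. Conclusions

Under monotone determinacy, an RPQ view can make a query harder to evaluate in parallel by any fixed power of log n, and by no more. A single computable integer gives the optimal recursion depth, and tells whether recursion can be removed or made linear.

Our algorithm for the degree uses iterated powersets, and we have no elementary bound on its running time. The complexity of computing the degree is open. Our lower bounds concern Datalog and monotone circuits. We do not know whether negation can do better, for instance whether there is always a rewriting in NL.
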